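# A Square-Root Barrier for Worst-Case Self-Averaging in S-AMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** S-AMP replaces the cavity precisions of expectation propagation (EP) by two scalars. Its derivation treats the EP site precisions as free from the measurement matrix, although they are computed from it. We determine, up to a factor $\sqrt{\log K}$, how ill-conditioned a stationary point with $K$ unknowns can be before this step may fail. Let $\chi$ be the mean squared eigenvalue of the EP covariance. For bounded invariant matrices, the cavity precisions self-average in mean absolute deviation at every stationary point with bounded site precisions, bounded mean variance and $\chi=o(\sqrt{K/\log K})$. Conversely, for every bounded left-invariant ensemble with a non-degenerate spectrum, including the iid Gaussian one, we construct matrix-dependent observations in a fixed phase retrieval model for which self-averaging fails at $\chi=O(\sqrt K)$.

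## I. Introduction

Approximate message passing (AMP) [2] and generalized AMP (GAMP) [3] estimate a signal using only a few scalar variance parameters. Expectation propagation [4], [5] keeps one cavity precision for each variable and pays for this with a matrix inversion. It is therefore useful to know when the two descriptions agree.

Çakmak, Winther and Fleury [1] connect them through the stationary points of the Gibbs free energy under moment constraints. They argue that for invariant matrices the cavity precisions become scalars given by R-transforms, provided the relevant spectra converge. Their argument applies free convolution and the Marchenko–Pastur equation to site precisions that are explicitly allowed to depend on the matrix [1, App. C].

The subsequent analyses [6], [7] assume asymptotic freeness, and [7] notes that independence is artificial in EP. The local laws [8]–[10] concern deterministic diagonal matrices. The sharpest of them reach spectral scale $K^{-1+o(1)}$ in regular parts of the spectrum. The closest uniform result we know is that of Jekel, Sandhu and Shi [11]. They control the resolvent of the Gaussian orthogonal ensemble uniformly over diagonal perturbations, at a scale that is a small negative power of the dimension. In the opposite direction, Esfandiari and Hajiaghayi [12] show that the dual diagonal of a Gaussian semidefinite program creates an eigenvalue of multiplicity of order $K^{2/5}$, as predicted in [13].

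In this work we show that the critical exponent for matrix-dependent site precisions is $1/2$.

- Theorem 1 bounds the error of the S-AMP simplification simultaneously over all stationary points with bounded site precisions and bounded mean variance. It needs no independence or log-concavity.
- Theorem 2 attains this bound up to a factor $\log K$, at every error level between order $K^{-1/2}$ and order one, for every bounded non-degenerate left-invariant ensemble. The observations are chosen adversarially.
- Theorem 3 identifies the corresponding scale $K^{-1/2}$, up to $\sqrt{\log K}$, for the Marchenko–Pastur equation with Gaussian matrices and bounded dependent weights.

The upper bound starts from the loop equations used in [14], [8]. We prove a Bernstein-type inequality for them by a finite change of variables, in the spirit of Ramer [15] and of [16]. The lower bound rests on the dimension count familiar from semidefinite programming [17]: merging $r$ eigenvalues costs about $r^2/2$ parameters.

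*Notations.* The matrix $A$ is $N\times K$ and $\alpha=N/K$. We write $(\cdot)^\dagger$ for the transpose, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle X\rangle$ for the normalized trace, and $[X,Y]=XY-YX$. We put
$$\delta\triangleq\sqrt{\log K/K}.$$
Positive constants $c,C$ depend only on the constants $\kappa,\lambda$ introduced below and may change from line to line. All statements are for sufficiently large $K$.

## II. System Model and Review of S-AMP

A vector $x\in\mathbb R^K$ has prior $\prod_kp_k(x_k)$. It is observed through $z=Ax$ with likelihood $\prod_np(y_n|z_n)$. We call each entry of $s=(x,z)$ a *site* and denote its prior or likelihood factor by $f_i$. The sites form two blocks $b\in\{\mathrm x,\mathrm z\}$, of size $T=K$ and $T=N$ respectively.

### A. The Stationary Points

For a diagonal matrix $\Lambda=\mathrm{diag}(\Lambda_{\rm x},\Lambda_{\rm z})$ of site precisions, define
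$$M\triangleq\Lambda_{\rm x}+A^\dagger\Lambda_{\rm z}A,\qquad \Sigma_{\rm x}\triangleq M^{-1},\qquad \Sigma_{\rm z}\triangleq A\Sigma_{\rm x}A^\dagger .$$
Let $\tau_i$ be the diagonal entry of $\Sigma_b$ at site $i$. The *cavity precision* of that site is
$$V_i\triangleq1/\tau_i-\Lambda_i .$$
By [1, Sec. III-A], a stationary point consists of $\Lambda$ with $M\succ0$ and vectors $\gamma,\rho$ with the following properties. Put $\hat x=\Sigma_{\rm x}(\gamma_{\rm x}+A^\dagger\gamma_{\rm z})$ and $\hat s=(\hat x,A\hat x)$. Then $\hat s_i=\tau_i(\gamma_i+\rho_i)$, and the density proportional to
$$f_i(s_i)\exp(\rho_is_i-V_is_i^2/2)\tag{1}$$
has mean $\hat s_i$ and variance $\tau_i$.

### B. S-AMP Summarized

Define
$$q_b\triangleq\langle\Sigma_b\rangle,\qquad \omega_b\triangleq\langle\Lambda_b\Sigma_b\rangle/q_b,\qquad v_b\triangleq1/q_b-\omega_b .$$
Thus $v_b$ is the $\tau$-weighted mean of the $V_i$ in block $b$. Let $\Lambda^\circ$ be $\Lambda$ with $\Lambda_b$ replaced by $\omega_bI$, and put $q_b^\circ\triangleq\langle\Sigma_b(\Lambda^\circ)\rangle$. The simplification in [1] consists of two claims:
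$$V_i\simeq v_b\ \text{ in block }b,\qquad q_b^\circ\simeq q_b.\tag{2}$$

The second claim is the R-transform formula written without inverse functions. To see this, recall that $\mathrm R_J(-\mathrm G_J(\zeta))=\zeta+1/\mathrm G_J(\zeta)$, where $\mathrm G_J(\zeta)=\langle(J-\zeta I)^{-1}\rangle$. Take $J_{\rm z}=A^\dagger\Lambda_{\rm z}A$ at $\zeta=-\omega_{\rm x}$, and $J_{\rm x}=A\Lambda_{\rm x}^{-1}A^\dagger$ at $\zeta=-1/\omega_{\rm z}$. Whenever the expressions are defined, $q_b^\circ=q_b$ gives
$$v_{\rm x}=\mathrm R_{J_{\rm z}}(-q_{\rm x}),\qquad 1/v_{\rm z}=\mathrm R_{J_{\rm x}}\big(-v_{\rm z}(1-v_{\rm z}q_{\rm z})\big).$$

We call $A$ *Gaussian* if its entries are iid $N(0,1/N)$. In that case [1] recovers the GAMP rules
$$v_{\rm z}\simeq\alpha/q_{\rm x},\qquad v_{\rm x}\simeq v_{\rm z}(1-v_{\rm z}q_{\rm z}).\tag{3}$$

## III. Self-Averaging with Matrix-Dependent Site Precisions

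As in [1], we treat the two kinds of invariance separately.

**Assumption 1.** a) $AO$ has the law of $A$ for every orthogonal $O$. b) $OA$ has the law of $A$ for every orthogonal $O$.

**Assumption 2.** For a constant $\kappa\ge1$ we have $1/\kappa\le\alpha\le\kappa$. With probability at least $1-e^{-K/\kappa}$, we have $\|A\|\le\kappa$ and $\langle AA^\dagger\rangle\ge1/\kappa$.

The ensemble is *non-degenerate* if, on the same event, the eigenvalues of $AA^\dagger$ have empirical variance at least $1/\kappa$. Gaussian matrices with fixed $\alpha$ have all these properties for a suitable $\kappa$.

Fix $\lambda\ge1$. We call $\Lambda$ *admissible* if
$$\|\Lambda\|\le\lambda,\qquad M\succ0,\qquad q_{\rm x}\le\lambda .$$
Negative entries are allowed. We measure conditioning by
$$L\triangleq\|\Sigma_{\rm x}\|,\qquad \chi\triangleq\langle\Sigma_{\rm x}^2\rangle\le\lambda L.$$
The quantity $\chi$ is the EP estimate of the spin-glass susceptibility.

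### A. The Range of the Large-System Simplifications

**Theorem 1.** *Let Assumption 2 hold. Take $b=\mathrm x$ under Assumption 1-a), or $b=\mathrm z$ under Assumption 1-b). With probability at least $1-e^{-cK}$, the following hold simultaneously for all admissible $\Lambda$, with*
$$\varepsilon\triangleq\chi\delta+\min\{L^2\delta^2,(\chi\delta)^{2/3}\}.$$

*a) $\frac1T\sum_{i\in b}|V_i-v_b|\le C\varepsilon$.*

*b) If $\|M(\Lambda^\circ)^{-1}\|\le\lambda$, then $|q_b^\circ-q_b|\le C\varepsilon$.*

*c) If $A$ is Gaussian, both relations in (3) hold with error at most $C\varepsilon$.*

The proof is in Appendix B. The error tends to zero as soon as $\chi$, or $L$, is $o(\sqrt{K/\log K})$. The exceptional event depends only on $A$, so the prior, likelihood and observations may all be chosen after $A$.

### B. Stationary Points at the Barrier

Consider the fixed phase retrieval model
$$p_k(x_k)=N(x_k;0,1),\qquad p(y|z)=\tfrac12N(y;z,1)+\tfrac12N(y;-z,1).\tag{4}$$
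In this model the observations can be used to prescribe the site precisions.

**Lemma 1.** *Suppose $A$ has no zero row, $\Lambda_{\rm x}=I$, $\Lambda_{\rm z}\preceq0$ and $M\succ0$. Choose*
$$y_n^2=(1+V_n)(1-\Lambda_n)\tau_n.\tag{5}$$
*Then $\Lambda$, with $\gamma=\rho=0$, is the unique stationary point of (4) with $\hat x=0$.*

*Proof.* All factors are even, and the mean of (1) is strictly increasing in $\rho_i$. Hence zero means are equivalent to $\gamma=\rho=0$. The variance constraints on $x$ then say $\Lambda_{\rm x}=I$.

At a $z$-site put $t=1/(1+V_n)>0$. The density (1) is an equal mixture of $N(\pm y_nt,t)$, so the constraint is $\tau_n=t+y_n^2t^2$. This is (5), which proves stationarity.

The constraint also gives $\Lambda_n=1-y_n^2/(1+y_n^2t)$. So for fixed $y_n$, the precision $\Lambda_n$ is a non-decreasing function of $\tau_n$. Two zero-mean stationary points therefore satisfy
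$$0\le\sum_n(\Lambda_n-\Lambda_n')(\tau_n-\tau_n')=-\big\|\Sigma_{\rm x}^{1/2}(M-M')(\Sigma_{\rm x}')^{1/2}\big\|_F^2 .$$
Thus $M=M'$, and consequently $\tau=\tau'$ and $\Lambda=\Lambda'$. ∎

By symmetry, EP started from zero means keeps zero means. This is therefore the only stationary point to which it can converge.

**Theorem 2.** *Let Assumptions 1-b) and 2 hold for a non-degenerate ensemble. There are constants $c_0,c,C,\lambda$, depending only on $\kappa$, with the following property. Let $r$ be an integer with $N^{1/4}\le r\le c_0\sqrt N$. With probability at least $1-e^{-cr}$, for every $\ell\in[1,N/r]$ there is $y$ with $|y|^2\le CN$ for which (4) has a unique zero-mean stationary point. This point is admissible, has $0<V_n\le C$ at all $z$-sites, and satisfies*
$$L\le C\ell,\qquad \chi\le C\Big(1+\frac{r\ell^2}N\Big),\qquad \min_{v\in\mathbb R}\frac1N\sum_{n=1}^N|V_n-v|\ge c\Big(\frac{r\ell}N\Big)^2.\tag{6}$$
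*If $r=o(\sqrt N)$, the spectrum of $\Lambda_{\rm z}$ converges to a fixed two-point law.*

The proof is in Appendix C. Three choices of the parameters are of interest.

1. Take $r=\lfloor c_0\sqrt N\rfloor$ and $\ell=N/r$. Then $L$ and $\chi$ are $O(\sqrt K)$, and no scalar approximates the cavity precisions. So the range in Theorem 1 cannot be extended to order $\sqrt K$, whatever replaces the R-transform.
2. Take the same $r$ and $N^{1/4}\le\ell\le N/r$. The error is at least $c\ell^2/K$, while $\varepsilon\le C\ell^2\log K/K$. Theorem 1-a) is thus attained up to a factor $\log K$ throughout this range.
3. Take $r=o(\sqrt N)$, $\ell=N/r$ and Gaussian $A$. The spectra of $\Lambda_{\rm x}$, $\Lambda_{\rm z}$ and $A^\dagger A$ converge almost surely to compactly supported laws, yet the first claim in (2) fails. Hence the two assumptions of [1] do not suffice, even if $\chi/\sqrt K$ is allowed to diverge arbitrarily slowly.

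**Remark 1.** The barrier is caused by dependence. Let $A$ be Gaussian, and let $\Lambda$ be deterministic with $\Lambda_{\rm x}$ invertible. With probability tending to one, admissibility implies (see Appendix D)
$$\frac1N\sum_n|V_n-\alpha/q_{\rm x}|\le C\sqrt{\chi/K}\,\log K .\tag{7}$$
So here self-averaging persists for all $\chi=o(K/\log^2K)$.

**Remark 2.** The proof of Theorem 2 uses invariance only through the conjugation invariance of $AA^\dagger$. Under Assumption 1-a) it therefore applies to $(I+A^\dagger A)^{-1/2}$, provided the spectrum of $A^\dagger A$ has variance bounded below. This gives the same lower bound for the $x$-sites of the linear model with unit Gaussian noise, observation zero and matrix-dependent priors $p_k(x_k)\propto N(x_k;0,1)p(y_k|x_k)$. Row-orthogonal matrices with fixed $\alpha<1$ are included.

#### Example: An explicit failure with bounded observations

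The construction behind Theorem 2 uses $r$ large observations. For a particular ensemble these can be avoided. Let $N\le K$ and $AA^\dagger=I+P$, where $P=WW^\dagger$ and $W$ is a uniformly distributed $N\times r$ orthonormal frame. Take $N^{1/4}\le r=o(\sqrt N)$.

Choose a vertex $e$ of the polytope
$$\Big\{e\in[-1,1]^N:\ W^\dagger\mathrm{diag}(e)W=0,\ \sum_ne_n=0\Big\}.$$
At most $r(r+1)/2+1=o(N)$ of its entries differ from $\pm1$. Put
$$h_n=(2-r/N)(1+e_n/4),\quad D=\mathrm{diag}(h),\quad \Lambda_{\rm x}=I,\quad\Lambda_{\rm z}=D^{-1}-I\prec0 .$$
Since $W^\dagger DW=(2-r/N)I$, Woodbury's identity gives
$$\Sigma_{\rm z}=(D^{-1}-P/2)^{-1}=D+(N/r)DPD\succ0 .$$
The matrix $\Sigma_{\rm x}$ is the identity on $\ker A$. On the row space it is orthogonally equivalent to $(I+P)^{-1/2}\Sigma_{\rm z}(I+P)^{-1/2}$. Hence $\Lambda$ is admissible for a fixed $\lambda$, and $L,\chi=O(N/r)$.

Almost surely $NP_{nn}/r\to1$ uniformly in $n$, so
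$$\tau_n=h_n+h_n^2+o(1),\qquad V_n=\frac{h_n}{1+h_n}+o(1).$$
The observations (5) are uniformly bounded. Asymptotically, half of the $V_n$ equal $3/5$ and half equal $5/7$.

### C. The Marchenko–Pastur Equation

For $g=\mathrm G_{J_{\rm z}}(\zeta)$, define the residual of the equation used in [1, App. C] by
$$\Delta(\zeta)\triangleq1+\zeta g-\frac1N\sum_n\frac{\Lambda_ng}{1+\Lambda_ng/\alpha}.$$

**Theorem 3.** *Let $A$ be Gaussian and satisfy Assumption 2.*

*a) With probability at least $1-e^{-cK}$, we have $|\Delta(\zeta)|\le C\delta/\Im\zeta$ simultaneously for all real diagonal $\Lambda_{\rm z}$ with $\|\Lambda_{\rm z}\|\le\lambda$ and all $\zeta$ with $|\zeta|\le\lambda$, $\Im\zeta\ge\delta$ and $\Im g\ge1/\lambda$.*

*b) With probability at least $1-e^{-c\sqrt K}$, there is a real diagonal $\Lambda_{\rm z}$ with $\|\Lambda_{\rm z}\|\le C$ for which $-1$ is an eigenvalue of $J_{\rm z}$ of multiplicity at least $c\sqrt K$. Moreover $\Im g\ge1$ and $|\Delta(\zeta)|\ge1$ whenever $\Re\zeta=-1$ and $0<\Im\zeta\le c/\sqrt K$. The constants in this part depend only on $\kappa$.*

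The proof is in Appendix D.

## IV. Conclusion

For bounded invariant ensembles, the cavity precisions self-average at all admissible stationary points with $\chi=o(\sqrt{K/\log K})$. No scalar rule extends this guarantee to $\chi=O(\sqrt K)$, even for Gaussian matrices. We have not closed the remaining factor $\sqrt{\log K}$. The lower bound concerns the variance parameters under worst-case observations, and it makes no claim about observations drawn from the model.

## References

[1] B. Çakmak, O. Winther and B. H. Fleury, "S-AMP for non-linear observation models," *Proc. IEEE ISIT*, 2015.

[2] D. L. Donoho, A. Maleki and A. Montanari, "Message-passing algorithms for compressed sensing," *PNAS*, vol. 106, 2009.

[3] S. Rangan, "Generalized approximate message passing for estimation with random linear mixing," *Proc. IEEE ISIT*, 2011.

[4] T. P. Minka, "Expectation propagation for approximate Bayesian inference," *Proc. UAI*, 2001.

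[5] M. Opper and O. Winther, "Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling," *Phys. Rev. E*, vol. 64, 2001.

[6] B. Çakmak, M. Opper, B. H. Fleury and O. Winther, "Self-averaging expectation propagation," arXiv:1608.06602.

[7] B. Çakmak and M. Opper, "Expectation propagation for approximate inference: Free probability framework," arXiv:1801.05411.

[8] V. Kargin, "Subordination for the sum of two random matrices," *Ann. Probab.*, vol. 43, 2015.

[9] Z. Bao, L. Erdős and K. Schnelli, "Local law of addition of random matrices on optimal scale," *Commun. Math. Phys.*, vol. 349, 2017.

[10] A. Knowles and J. Yin, "Anisotropic local laws for random matrices," arXiv:1410.3516.

[11] D. Jekel, J. S. Sandhu and J. Shi, "Potential Hessian ascent: The Sherrington–Kirkpatrick model," arXiv:2408.02360.

[12] H. Esfandiari and M. Hajiaghayi, "Optimal rank and stability of random semidefinite programs," arXiv:2612.48601.

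[13] M. B. Hastings, "Ground state and spin-glass phase of the large-N infinite-range spin glass via supersymmetry," *J. Stat. Phys.*, vol. 99, 2000.

[14] L. Pastur and V. Vasilchuk, "On the law of addition of random matrices," *Commun. Math. Phys.*, vol. 214, 2000.

[15] R. Ramer, "On nonlinear transformations of Gaussian measures," *J. Funct. Anal.*, vol. 15, 1974.

[16] A. Guionnet and J. Novak, "Asymptotics of unitary multimatrix models: The Schwinger–Dyson lattice and topological recursion," arXiv:1401.2703.

[17] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[18] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

## Appendix A: Preliminaries

If $O$ is Haar on $SO(N)$ and $f$ is $1$-Lipschitz in the Frobenius norm, then [18, Ch. 5]
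$$\Pr(|f-\mathbb Ef|>t)\le2e^{-cNt^2}.\tag{8}$$
In particular, under Assumptions 1-b) and 2, with probability at least $1-e^{-cK}$,
$$\min_n[AA^\dagger]_{nn}\ge1/(2\kappa).\tag{9}$$

We also use the following case of Dudley's inequality [19, Ch. 8]. Let a process $Z_a$ be indexed by a subset of the unit ball of an $m$-dimensional normed space. If $\Pr(|Z_a-Z_{a'}|>t\beta\|a-a'\|)\le2e^{-t^2}$ for all $t>0$, then $\mathbb E\sup|Z_a-Z_{a'}|\le C\beta\sqrt m$.

The next lemma covers two settings.

- *Haar setting.* The matrix $O$ is Haar on $O(T)$ and $u(O)$ is antisymmetric. The derivative $\nabla u$ acts on antisymmetric matrices by $\nabla u[\Omega]=\frac{d}{dt}u(e^{t\Omega}O)|_{t=0}$. We put $\operatorname{div}u=\operatorname{tr}\nabla u$.
- *Gaussian setting.* The matrix $A$ is Gaussian, $u(A)$ is $N\times K$, and $T=N$. Here $\nabla u$ is the ordinary derivative and $\operatorname{div}u=\operatorname{tr}\nabla u-N\operatorname{tr}(A^\dagger u)$.

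Traces and norms of $\nabla u$ refer to the Frobenius inner product.

**Lemma 2.** *Let $u$ be smooth near a measurable set $\mathcal S$ and $\beta$-Lipschitz on $\mathcal S$ in the Frobenius norm. Suppose that on $\mathcal S$*
$$\|\nabla u\|\le\beta,\qquad\|\nabla u\|_F\le\sigma,\qquad\sqrt T\|u\|_F\le\sigma .$$
*Then for $h>0$,*
$$\Pr\big(\mathcal S\cap\{|\operatorname{div}u|\ge3\sigma\sqrt h+2\beta h\}\big)\le2e^{-h}.$$

*Proof.* Let $0<t\le1/(2\beta)$. For a real operator $X$ with $\|X\|\le1/2$, the power series of the logarithm gives
$$\log\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2 .$$

In the Haar setting put $\Psi(O)=e^{tu(O)}O$. If $O,O'\in\mathcal S$ have the same image, then
$$\|O-O'\|_F=\|e^{-tu(O)}-e^{-tu(O')}\|_F\le t\beta\|O-O'\|_F .$$
So $\Psi$ is injective on $\mathcal S$. By Duhamel's formula its Jacobian is $\det(I+t\mathcal B\nabla u)$, where
$$\mathcal B[\Omega]=\int_0^1e^{-atu}\,\Omega\,e^{atu}\,da .$$
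We have $\|\mathcal B\|\le1$. The antisymmetric operator $\Omega\mapsto[u,\Omega]$ has Frobenius norm at most $2\sqrt T\|u\|_F$, so $\|\mathcal B-I\|_F\le t\sigma$. The Jacobian is therefore at least
$$\exp(t\operatorname{div}u-2t^2\sigma^2).\tag{10}$$

In the Gaussian setting put $\Psi(A)=A+tu(A)$, which is again injective on $\mathcal S$. Its Jacobian times the density ratio $\exp(-tN\operatorname{tr}(A^\dagger u)-t^2N\|u\|_F^2/2)$ is also at least (10).

The image of $\mathcal S\cap\{\operatorname{div}u\ge a\}$ has probability at most one. By the change of variables formula, this set has probability at most $\exp(-ta+2t^2\sigma^2)$. Take $a=3\sigma\sqrt h+2\beta h$ and $t=\min\{\sqrt h/\sigma,1/(2\beta)\}$, and repeat with $-u$. ∎

## Appendix B: Proof of Theorem 1

Write $G=\Sigma_b$ and $R=I-G\Lambda_b$, and define
$$\begin{aligned}
\Phi_1&=\operatorname{tr}(ER)\operatorname{tr}G-\operatorname{tr}(EG)\operatorname{tr}R,\\
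\Phi_2&=\operatorname{tr}(EG)\operatorname{tr}(\Lambda_bG)-\operatorname{tr}(EG\Lambda_b)\operatorname{tr}G,\\
\Phi_3&=\operatorname{tr}(ER)\operatorname{tr}\Sigma_{\rm x}-N\operatorname{tr}(EG).
\end{aligned}$$
We use $\Phi_3$ only for Gaussian $A$ and $b=\mathrm z$. In $\Phi_1$ and $\Phi_3$, the test matrix $E$ is diagonal with entries $\pm1$. In $\Phi_2$ we take a second diagonal matrix $\Gamma$ whose block $b$ is a multiple of $I$. We put $E=\Sigma_b(\Gamma)$ if $\|M(\Gamma)^{-1}\|\le2\lambda$, and $E=0$ otherwise.

**Lemma 3.** *Fix $\Lambda$ with $\|\Lambda\|\le\lambda+2$, fix the signs or $\Gamma$, and fix $\bar L,\bar\chi,h\ge1$. The probability that*
$$\|A\|\le\kappa,\qquad\|\Sigma_{\rm x}\|\le\bar L,\qquad\|\Sigma_{\rm x}\|_F^2\le K\bar\chi\tag{11}$$
*and $|\Phi_j|>C(K\bar\chi\sqrt h+\bar L^2h)$ is at most $4e^{-h}$. For $j=3$, the matrix $\Lambda_{\rm x}$ may be complex.*

*Proof.* For $j=1,2$, introduce an independent Haar matrix $O$. Replace $A$ by $AO^\dagger$ if $b=\mathrm x$ and by $OA$ if $b=\mathrm z$, and condition on the original $A$. In both cases, differentiation gives
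$$\nabla G[\Omega]=[\Omega,G]+G[\Omega,\Lambda_b]G.$$
Take $u=[E,G]$. For $j=1$ the matrix $E$ is constant. For $j=2$ it has the form $OE_0O^\dagger$ with $E_0$ fixed. Thus
$$\nabla u[\Omega]=\big[E,G[\Omega,\Lambda_b]G\big]+\begin{cases}[E,[\Omega,G]],&j=1,\\ [\Omega,u],&j=2.\end{cases}\tag{12}$$

The map $\Omega\mapsto X\Omega Y$, compressed to antisymmetric matrices, has trace $\frac12(\operatorname{tr}X\operatorname{tr}Y-\operatorname{tr}(XY^\dagger))$. Its operator norm is at most $\|X\|\|Y\|$, and its Frobenius norm is at most $\|X\|_F\|Y\|_F$. On (11), the expression (12) is a sum of boundedly many such maps with
$$\|X\|,\|Y\|\le C\bar L,\qquad\|X\|_F,\|Y\|_F\le C\sqrt{K\bar\chi}.$$

The products of traces coming from the first term of (12) sum to $\Phi_2$. Those from $[E,[\Omega,G]]$ sum to $\operatorname{tr}E\operatorname{tr}G-T\operatorname{tr}(EG)=\Phi_1-\Phi_2$. The map $\Omega\mapsto[\Omega,u]$ has trace zero. Hence
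$$\operatorname{div}u=\Phi_j+O(K\bar\chi).\tag{13}$$
The identity $\Sigma_{\rm x}-\Sigma_{\rm x}'=\Sigma_{\rm x}(M'-M)\Sigma_{\rm x}'$ shows that $u$ is $C\bar L^2$-Lipschitz on (11). Also $\sqrt T\|u\|_F\le CK\bar\chi$. Lemma 2 now applies with $\beta=C\bar L^2$ and $\sigma=CK\bar\chi$.

For $j=3$ take $u=EA\Sigma_{\rm x}$. Then $\operatorname{tr}(A^\dagger u)=\operatorname{tr}(EG)$ and
$$\nabla u[Z]=ERZ\Sigma_{\rm x}-EA\Sigma_{\rm x}Z^\dagger\Lambda_{\rm z}A\Sigma_{\rm x}.$$
The first map has trace $\operatorname{tr}(ER)\operatorname{tr}\Sigma_{\rm x}$, and the second has trace $O(K\bar\chi)$. So (13) and the same norm bounds hold. In the complex case, apply Lemma 2 to $\Re u$ and $\Im u$. ∎

*Uniformity.* Let the entries of $\Lambda$ and $\Gamma$ range over $K^{-4}\mathbb Z\cap[-\lambda-2,\lambda+2]$. Let the signs be arbitrary, and let $\bar L,\bar\chi$ range over the powers of two in $[1,K^2]$. There are at most $e^{CK\log K}$ choices. Taking $h$ to be a large multiple of $K\log K$ shows that, with probability at least $1-e^{-K}$,
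$$|\Phi_j|\le CK^2(\bar\chi\delta+\bar L^2\delta^2)\tag{14}$$
for all choices satisfying (11). We work on this event, on that of Assumption 2 and, if $b=\mathrm z$, on (9).

Let $\Lambda$ be admissible. Since $\|M\|\le C$, we have $\tau_i\ge c$ in block $b$, as well as $c\le q_b\le C$ and $c\le L,\chi\le CK$.

For $\eta\in[0,1]$, form $\Lambda'$ by adding $\eta I$ to $\Lambda_{\rm x}$ and rounding all entries upward to the grid. Then $\eta I\preceq M'-M\preceq C(\eta+K^{-4})I$. Monotonicity and convexity of the matrix inverse give
$$0\preceq\Sigma_{\rm x}-\Sigma_{\rm x}'\preceq C(\eta+K^{-4})\Sigma_{\rm x}^2 .$$
In particular $\chi'\le\chi$ and $L'\le\min\{L,1/\eta\}$.

Every trace in $\Phi_j$ is $O(K)$. For fixed $E$, passing from $\Lambda$ to $\Lambda'$ changes it by at most $CK\chi(\eta+K^{-4})$. For part b), take $\Gamma$ to be the rounding of $\Lambda^\circ$, so that $E$ differs from $\Sigma_b(\Lambda^\circ)$ by $O(K^{-4})$ in norm. Then (14) gives
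$$|\Phi_j|\le CK^2\big(\chi\delta+\chi\eta+\min\{L,1/\eta\}^2\delta^2\big).$$
The better of the choices $\eta=0$ and $\eta=(\delta^2/\chi)^{1/3}$ yields $|\Phi_j|\le CK^2\varepsilon$.

*Part a).* Since $R_{ii}=\tau_iV_i$ and $\operatorname{tr}R=v_b\operatorname{tr}G$,
$$\Phi_1=Tq_b\sum_iE_{ii}\tau_i(V_i-v_b).$$
Choose $E_{ii}$ to be the sign of $V_i-v_b$ and use $\tau_i\ge c$.

*Part b).* For $E=\Sigma_b(\Lambda^\circ)$, the resolvent identity reads $E-G=G(\Lambda_b-\omega_bI)E$. Hence $\Phi_2=T^2q_b(q_b-q_b^\circ)$.

*Part c).* For $E=I$ we have $\Phi_3=N^2q_{\rm z}(v_{\rm z}q_{\rm x}/\alpha-1)$, which gives the first relation in (3). The identity $\operatorname{tr}(M\Sigma_{\rm x})=K$ is equivalent to $v_{\rm x}=(\alpha/q_{\rm x})(1-v_{\rm z}q_{\rm z})$. Since $1-v_{\rm z}q_{\rm z}=\omega_{\rm z}q_{\rm z}$ is bounded, the second relation follows. ∎

## Appendix C: Proof of Theorem 2

Put $B=AA^\dagger$ and condition on a spectrum satisfying the assumed bounds. We may write $B=OB_0O^\dagger$ with $B_0$ diagonal and $O$ Haar on $SO(N)$. Partition the $z$-sites into $I_0,I_1,I_2$, with $|I_0|=r$ and $|I_1|=\lfloor N/2\rfloor$. The sites in $I_0$ will create $r$ large eigenvalues of the covariance. Those in $I_1$ will be tuned so that these eigenvalues diverge together.

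Let $0<d\le1/(2\kappa^2)$ be a constant to be fixed. For $\xi\in[-d,0]^{I_1}$, let $\Xi$ be $\mathrm{diag}(\xi)$ padded with zeros, and define
$$H=(I+A^\dagger\Xi A)^{-1},\qquad Q=AHA^\dagger=(I+B\Xi)^{-1}B .$$
Then $I\preceq H\preceq2I$, $B\preceq Q\preceq2B$ and $\|Q-B\|\le Cd$. Let $Q_0(\xi)$ be the $I_0\times I_0$ block of $Q$. Let $w_n(\xi)\in\mathbb R^r$ be column $n$ of $Q$ restricted to $I_0$.

**Lemma 4.** *For suitable $d$ and $c_0$, with probability at least $1-e^{-cr}$ there is $\xi$ such that:*

*(i) $\max_{n\in I_1}|\xi_n+d/2|\le Cr/\sqrt N\le d/4$;*

*(ii) $Q_0(\xi)=\nu I$ with $c\le\nu\le C$;*

*(iii) $cr/N\le|w_n(\xi)|^2\le Cr/N$ for all but at most $N/8$ sites $n\notin I_0$.*

*Proof.* Until $d$ is fixed, the constants do not depend on it.

*Step 1: column lengths.* By invariance, an off-diagonal entry of $B$ has second moment $N\langle(B-\langle B\rangle I)^2\rangle/((N-1)(N+2))$. By non-degeneracy, $\mu^2\triangleq\mathbb E|w_n(0)|^2$ is of order $r/N$ for $n\notin I_0$. By (8), with probability at least $1-e^{-cr}$, all these $|w_n(0)|$ lie in $[3\mu/4,5\mu/4]$. Moreover
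$$\sum_n|w_n(\xi)-w_n(0)|^2\le r\|Q-B\|^2\le Cd^2r .$$
So at most $Cd^2N$ columns move by more than $\mu/4$. For small $d$ this proves (iii) for all $\xi$ at once.

*Step 2: the derivative at zero.* Let $S$ range over traceless symmetric $r\times r$ matrices with $\|S\|_F=1$, and let $e\in[-1,1]^{I_1}$. Pad both with zeros and define
$$X(\xi,e,S)\triangleq\sum_{n\in I_1}e_nw_n(\xi)^\dagger Sw_n(\xi)=-\frac d{dt}\operatorname{tr}\big(SQ_0(\xi+te)\big)\Big|_{t=0}.$$
With $E=\mathrm{diag}(e)$, the gradient of $X$ with respect to $B$ is
$$(I-\Xi Q)(EQS+SQE)(I-Q\Xi).\tag{15}$$
On the convex set $\|B\|\le\kappa^2$ this has Frobenius norm at most $C$. So $X$ is $C$-Lipschitz in $O$.

Invariance under rotations of the coordinates in $I_0$ makes each $w_n(\xi)$, $n\in I_1$, spherically symmetric. Hence $\mathbb EX=0$.

Put $Y(S)=\max_eX(0,e,S)=\sum_{n\in I_1}|w_n(0)^\dagger Sw_n(0)|$. For a standard Gaussian vector $a\in\mathbb R^r$, we have $\mathbb E(a^\dagger Sa)^2=2$ and $\mathbb E(a^\dagger Sa)^4\le60$. By Hölder's inequality, $\mathbb E|a^\dagger Sa|$ is of order one. Therefore
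$$\mathbb EY(S)=|I_1|\frac{\mu^2}r\,\mathbb E|a^\dagger Sa|\in[c,C].$$
A net of small constant mesh for $S$ has $e^{Cr^2}$ points. If $c_0$ is small, (8) gives $\frac12\mathbb EY\le Y\le\frac32\mathbb EY$ on the net with probability at least $1-e^{-cN}$. Since $Y$ is a seminorm, approximation by the net gives first $\sup_SY\le C$ and then $\inf_SY\ge2c_1$, for a constant $c_1>0$.

*Step 3: the derivative on the whole box.* Consider $Z=X(\xi,e,S)-X(0,e,S)$. Index it by $(\xi/d,e,S)$, with norm $\max\{\|\xi/d\|_\infty,\|e\|_\infty,\|S\|_F\}$. The index space has dimension at most $2N$.

The expression (15) is bilinear in $(e,S)$. Changing $\xi$ to $\xi'$ changes it by at most $C\|\xi-\xi'\|_\infty\|e\|_\infty\|S\|_F$ in Frobenius norm. Hence $Z$ is $Cd$-Lipschitz in $O$, and its increments have Lipschitz constant at most $Cd$ times the distance between the indices.

By (8) and Dudley's inequality, $\mathbb E\sup|Z|\le Cd$. Applying (8) to the supremum gives $\sup|Z|\le Cd$ with probability at least $1-e^{-cN}$. Now fix $d$ small enough for Step 1 and for $Cd\le c_1$. Then
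$$\max_eX(\xi,e,S)\ge c_1\quad\text{for all }\xi\text{ and }S.\tag{16}$$

*Step 4: an exact solution.* Let $F(\xi)$ be the traceless part of $Q_0(\xi)$, and let $\xi^0$ be the center of the box. Each $\operatorname{tr}(SQ_0(\xi^0))$ is centered and $C$-Lipschitz in $O$. A $1/2$-net and (8) give $\|F(\xi^0)\|_F\le Cr/\sqrt N$ with probability at least $1-e^{-r^2}$.

Let $\xi$ minimize
$$\|F(\xi)\|_F+\tfrac{c_1}2\|\xi-\xi^0\|_\infty$$
over the box. Comparison with $\xi^0$ gives (i) if $c_0$ is small, so $\xi$ is an interior point.

Suppose $F(\xi)\ne0$. Take $S=F(\xi)/\|F(\xi)\|_F$ and move in the direction $e$ supplied by (16). The first term decreases at rate at least $c_1$, while the second increases at rate at most $c_1/2$. This contradicts minimality. Thus $Q_0(\xi)=\nu I$, and the bounds on $\nu$ follow from $B\preceq Q\preceq2B$ and (9). ∎

*The stationary points.* For $t\in\{\ell,2\ell,3\ell\}$, put $\Lambda_{\rm x}=I$ and
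$$\Lambda_n=\begin{cases}-1/(\nu+1/t),&n\in I_0,\\ \xi_n,&n\in I_1,\\0,&n\in I_2.\end{cases}\tag{17}$$
Let $A_0$ consist of the rows of $A$ in $I_0$. Since $A_0HA_0^\dagger=\nu I$, Woodbury's identity gives
$$\Sigma_{\rm x}=H+tHA_0^\dagger A_0H\succ0,\qquad\tau_n=Q_{nn}+t|w_n|^2 .$$
The second term of $\Sigma_{\rm x}$ has rank $r$ and norm at most $Ct$. As $rt\le3N$, this proves admissibility and the bounds on $L$ and $\chi$ in (6).

By (9), $\tau_n\ge c$, so $0<V_n\le C$. Lemma 1 supplies the observations, and $|y|^2\le C\sum_n\tau_n\le CN$. If $r=o(\sqrt N)$, then by (i) the spectrum of $\Lambda_{\rm z}$ converges to the uniform law on $\{0,-d/2\}$.

*Failure of self-averaging.* Choose at least $N/4$ disjoint pairs $(n,m)\in I_1\times I_2$ of sites satisfying the bounds in (iii). For each pair,
$$p(t)\triangleq\tau_n\tau_m(V_n-V_m)=\tau_m-\tau_n-\xi_n\tau_n\tau_m$$
is a quadratic polynomial in $t$. Its leading coefficient is $|\xi_n||w_n|^2|w_m|^2\ge c(r/N)^2$. Hence
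$$p(\ell)-2p(2\ell)+p(3\ell)\ge c(r\ell/N)^2 .$$
Sum over the pairs and use $\tau_n,\tau_m\le C$. For at least one of the three values of $t$,
$$\sum_{\text{pairs}}|V_n-V_m|\ge cN(r\ell/N)^2 .$$
The triangle inequality now gives the last bound in (6). ∎

## Appendix D: Proof of Theorem 3 and (7)

*Theorem 3-a).* Take $\Lambda_{\rm x}=-\zeta I$ and $\eta=\Im\zeta$. Then $q_{\rm x}=g$, $\|\Sigma_{\rm x}\|\le1/\eta\le\sqrt K$ and $\|\Sigma_{\rm x}\|_F^2=K\Im g/\eta$.

The union bound leading to (14) applies to $\Phi_3$ with $\Lambda_{\rm z}$, $\Re\zeta$ and $\Im\zeta$ on the grid. Rounding changes $\Sigma_{\rm x}$ by $O(K^{-3})$ in norm and $\Phi_3$ by $O(1)$. We have
$$\Phi_3=N\sum_nE_{nn}\phi_n,\qquad\phi_n\triangleq g/\alpha-\tau_n(1+\Lambda_ng/\alpha).$$
Choosing the signs separately for the real and imaginary parts gives
$$\frac1N\sum_n|\phi_n|\le C\Big(\frac{\delta\,\Im g}\eta+\frac{\delta^2}{\eta^2}\Big).$$
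Since $1+\zeta g=\frac\alpha N\sum_n\Lambda_n\tau_n$,
$$\Delta=-\frac\alpha N\sum_n\frac{\Lambda_n\phi_n}{1+\Lambda_ng/\alpha}.$$
Finally, $|\Lambda_n/(1+\Lambda_ng/\alpha)|\le\alpha/\Im g$. The claim follows from $\eta\ge\delta$ and $\Im g\ge1/\lambda$.

*Theorem 3-b).* Use (17) with $r=\lfloor c_0\sqrt N\rfloor$ and $t=\infty$. Then $(I+J_{\rm z})HA_0^\dagger=0$, and $HA_0^\dagger$ has rank $r$. So $-1$ has multiplicity at least $r$, and $\Im g\ge r/(K\eta)$ when $\Re\zeta=-1$.

Every non-zero $\Lambda_n$ is bounded away from zero. Once $\Im g$ exceeds a large constant, each summand in the definition of $\Delta$ therefore has modulus at most $2\alpha$. Then $|\Delta|\ge|g|-1-2\alpha\ge1$. This holds for all $\eta\le c/\sqrt K$. ∎

*Proof of (7).* This is the standard leave-one-out argument. Let $a_n^\dagger$ be row $n$ of $A$. The matrix $\Sigma^{(n)}=(M-\Lambda_na_na_n^\dagger)^{-1}$ exists almost surely and is independent of $a_n$. The Sherman–Morrison formula gives
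$$\Sigma^{(n)}=\Sigma_{\rm x}+\frac{\Lambda_n}{\tau_nV_n}\Sigma_{\rm x}a_na_n^\dagger\Sigma_{\rm x},\qquad a_n^\dagger\Sigma^{(n)}a_n=\frac1{V_n}.$$
By the Hanson–Wright inequality [19, Ch. 6], with probability tending to one,
$$\Big|\frac1{V_n}-\frac{\operatorname{tr}\Sigma^{(n)}}N\Big|\le\frac{C\log K}N\|\Sigma^{(n)}\|_F\quad\text{for all }n.$$
Multiplying by $\tau_n|V_n|\le1+\lambda\tau_n$ gives
$$\tau_n\Big|1-\frac{V_nq_{\rm x}}\alpha\Big|\le\frac{C\log K}N\Big((1+\lambda\tau_n)\sqrt{K\chi}+|\Sigma_{\rm x}a_n|^2\Big).$$
Average over $n$, using $\tau_n\ge c$, $q_{\rm x}\ge c$, $q_{\rm z}\le C$, $\sum_n|\Sigma_{\rm x}a_n|^2\le CK\chi$ and $\chi\le CK$. This gives (7). ∎
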